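# Ranking with Multiple Oracles: Sharing the Search for Accurate Oracles across Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact ranking of $N$ items from noisy comparisons made by $M$ oracles whose accuracy varies from pair to pair. Under weak stochastic transitivity (WST), the best known sample complexity is $\widetilde O(N\sum_q H_q)$, due to Jin, Wu, Gu and Farnoud (2025). Here $1/H_q$ is the squared gap of the $q$-th adjacent pair, averaged uniformly over the oracles. We give an algorithm, `Shared-Rank`, that competes with every way of weighting the oracles. Its sample complexity is $\widetilde O(N\Gamma)$, where $\Gamma$ is the cost of using the best weighting plus the cost of discovering it. We always have $\Gamma\le 2\sum_q H_q$, and $\Gamma$ can be smaller than this by a factor of order $\min\{N,M\}$. The algorithm needs no additional assumption and no knowledge of the gaps. We also prove instance-dependent lower bounds for exact ranking. They match the new bound up to logarithmic factors on two broad families of instances. Under strong stochastic transitivity (SST), the same method needs only $\widetilde O(\Gamma)$ queries.

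## 1. Introduction

Rankings are often built from the pairwise judgments of many sources, such as crowd workers, benchmark tasks or automatic judges of language models. These sources, called oracles, are noisy, and an oracle that separates one pair clearly may say almost nothing about another. An active learner must therefore choose both the pair to compare and the oracle to ask.

The difficulty of choosing pairs depends on the transitivity assumption. Under *strong stochastic transitivity* (SST), a comparison can only become easier as two items move apart in the ranking, so ordinary sorting works. Under *weak stochastic transitivity* (WST), distant items may be nearly tied, and the learner has to search for informative pairs.

Jin et al. (2025) treat WST with multiple oracles. Their main result (Theorem 5.2) is the bound $\widetilde O(N\sum_q H_q)$, in which $H_q$ pays for finding a good oracle for the $q$-th adjacent pair and then using it. This search starts afresh for each pair. If one of the $M$ oracles is accurate on all pairs and the others are nearly useless, the bound pays $N-1$ times for finding the same oracle.

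Reusing oracles under WST meets two obstacles. There may be no single best oracle, so the learner must assemble a team and divide its queries among the members. Also, a successful comparison does not reveal whether the pair was adjacent, so an oracle can succeed often without settling any pair that the ranking depends on. We handle both obstacles by viewing oracle selection as an online covering problem. Our contributions are as follows.

1. We propose `Shared-Rank`, which recovers the ranking under WST with $\widetilde O(N\Gamma)$ queries (Theorem 5.1). The quantity $\Gamma$ depends only on adjacent pairs and is at most $2\sum_qH_q$. With one accurate oracle of gap $\Delta$, the bound drops from $\widetilde O(N^2M/\Delta^2)$ to $\widetilde O(N(N+M)/\Delta^2)$.

2. We prove lower bounds that depend on the matrix of adjacent gaps (Theorem 5.5), addressing an open question of Jin et al. (2025). They show that our bound is nearly optimal for block models of specialists, and whenever no single pair accounts for much of the optimal cost. They also show that the earlier bound is essentially the best one expressible through the numbers $H_q$.

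3. We obtain $\widetilde O(\Gamma)$ under SST (Theorem 5.4), improving the earlier $\widetilde O(\sum_qH_q)$ in the same way. A single algorithm attains both of our upper bounds without knowing whether SST holds.

## 2. Related work

**Active ranking.** Ren et al. (2019) give optimal single-oracle bounds under SST. Falahatgar et al. (2018) show that WST can force quadratically many comparisons even for approximate maximum selection. Lou et al. (2022) give a WST bound involving only adjacent gaps by repeatedly extracting the best remaining item. Jin et al. (2025) extend this to multiple oracles and prove a worst-case lower bound for approximate ranking. We keep the top-down extraction of these two papers.

**Heterogeneous and multi-task ranking.** Saad et al. (2023) compare two items across many tasks using a dyadic search over the number of useful tasks and their gap. This is the source of the hardness $H_q$, and we borrow their use of dyadic precision levels. Wu et al. (2022) learn accurate users across comparisons when each user has the same accuracy on every pair, a special case of SST.

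For clustering into two groups, Graf et al. (2025) find one informative feature and reuse it on every item. Their trade-off between discovery and use has the same form as ours when all pairs have the same gap vector. We allow an arbitrary gap vector for each pair. Saad et al. (2026) search for informative opponents in order to identify a Condorcet winner with a single oracle.

**Online covering.** Raising fractional weights on uncovered requests and rounding the increments at random is standard in online set cover (Alon et al., 2009; Buchbinder and Naor, 2009). Gupta et al. (2021) analyze such a process by showing that each step either learns or covers. In those models, a request reveals which sets cover it. Here that information must be paid for, which produces the second term of $\Gamma$. The first term is a fractional relative of min-sum set cover (Feige et al., 2004).

**Table 1.** Sample complexities, with logarithmic factors omitted. The last column is for one accurate oracle of gap $\Delta$ among $M$ (Section 6).

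| Condition | Result | General bound | One accurate oracle |
|---|---|---|---|
| WST | `RMO-WST` (Jin et al., 2025) | $N\sum_qH_q$ | $N^2M/\Delta^2$ |
| WST | Theorem 5.1 | $N\Gamma$ | $N(N+M)/\Delta^2$ |
| WST | Lower bound | Theorem 5.5 | $N(N+M)/\Delta^2$ |
| SST | `RMO-SST` (Jin et al., 2025) | $\sum_qH_q$ | $NM/\Delta^2$ |
| SST | Theorem 5.4 | $\Gamma$ | $(N+M)/\Delta^2$ |

## 3. Preliminaries

There are $N\ge2$ items with an unknown ranking $\sigma^{-1}(1)\succ\dots\succ\sigma^{-1}(N)$. A query to oracle $u\in[M]$ about items $i,j$ returns "$i$ wins" with probability $p^u_{i,j}=1-p^u_{j,i}$, independently of other queries. The *gap* is $\Delta^u_{i,j}=|p^u_{i,j}-1/2|$.

**Assumption 3.1 (Consistent WST).** If $i\succ j$, then $p^u_{i,j}\ge1/2$ for every $u$. Every adjacent pair has a positive gap under at least one oracle.

This holds in the setting of Jin et al. (2025) whenever their bound is finite, and we assume it throughout. The next assumption is used only in Theorem 5.4.

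**Assumption 3.2 (SST).** If $i\succ j\succ k$, then $\Delta^u_{i,k}\ge\max\{\Delta^u_{i,j},\Delta^u_{j,k}\}$ for every $u$.

**Hardness under a weighting.** The *profile* of an instance is the matrix
$$a_{qu}=\big(\Delta^u_{\sigma^{-1}(q-1),\sigma^{-1}(q)}\big)^2,\qquad q=2,\dots,N,\quad u\in[M].$$
For a probability vector $w$ on $[M]$, define
$$H_q(w)=\frac1{\sum_uw_ua_{qu}},\qquad V(a)=\min_w\sum_qH_q(w).$$
Uniform weights give $H_q:=M/\sum_ua_{qu}$, which Jin et al. write as $H_{\sigma^{-1}(q),\sigma^{-1}(q-1)}$.

**Definition 3.3 (Shared hardness).** A *plan* consists of probability vectors $w,\rho_2,\dots,\rho_N$ on $[M]$. Its *usage costs* and *discovery cost* are
$$h_q=\max_u\frac{\rho_{qu}}{w_ua_{qu}},\qquad D=M\sum_u\max_q\frac{\rho_{qu}^2}{a_{qu}}.$$
A fraction with numerator zero is zero, and a positive number divided by zero is infinite. The *shared hardness* is
$$\Gamma=\Gamma(a)=\inf_{\text{plans}}\Big(\sum_qh_q+D\Big).$$

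The vector $w$ divides the queries among the oracles, and $\rho_q$ says which oracles are responsible for pair $q$. The saving comes from the maximum over $q$ in $D$: an oracle is charged once, however many pairs rely on it. Plans are used only in the analysis.

The value $\Gamma(a)$ is unchanged by permuting rows or columns, and it cannot increase when an entry increases. Summing $\rho_{qu}\le h_qw_ua_{qu}$ over $u$, and applying Cauchy–Schwarz to $1=\sum_u\rho_{qu}$, we obtain for every plan
$$h_q\ge H_q(w)\ge4,\qquad D\ge H_q. \tag{1}$$

**Additional notation.** We write $\log$ for the binary logarithm and $x(S)=\sum_{\pi\in S}x_\pi$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in $N$, $M$, $1/\delta$ and the displayed bound.

## 4. Main algorithms

`Shared-Rank` doubles a guess $T$ for $\Gamma$. For each guess it runs independent trials and takes a majority vote. Only the trial differs between WST and SST.

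**Algorithm 1** `Shared-Rank`$(\delta)$

1. For $s=1,2,\dots$, run $k_s=\lceil8\ln(4s^2/\delta)\rceil$ independent trials with $T=2^s$.
2. Stop at the first $s$ for which more than half of the trials return the same ranking, and output that ranking.

### 4.1. Proposed algorithm under WST condition

Fix $T$ and let $\Lambda=\lceil4\log(4NMT)\rceil$.

**Probes and tests.** A *probe* is a pair $\pi=(u,c)$ with $u\in[M]$ and $c\in\{1,2,4,\dots,2T\}$. Its *cost* is $c_\pi=c$. The *test* $(j,i,\pi)$ asks oracle $u$ about $i,j$ exactly $2c\Lambda$ times. It is *positive* if $j$ wins at least a fraction $\frac12+\frac1{2\sqrt c}$ of these comparisons. A test repeated within a trial reuses its stored outcome.

The trial maintains a set $R$ of unranked items. To *run* $\pi$ for item $i$, it performs the tests $(j,i,\pi)$ for all $j\in R\setminus\{i\}$ and records an arc $j\to i$ for each positive test. The probe *hits* if some test is positive. An item of $R$ is a *source* if it has no recorded arc from $R$.

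**Shared weights and lists.** There are *tiers* $b\in\{1,2,4,\dots,T\}$. Tier $b$ keeps a counter $n_{b,\pi}$ for each probe, initially zero. The counters define the weights
$$y_{b,\pi}=\frac1{c_\pi}\Big(\frac{\Lambda^2b}{M}+\frac{\Lambda^3b^2}{T}\,n_{b,\pi}\Big),\qquad Y_b=\sum_\pi c_\pi y_{b,\pi}. \tag{2}$$

The tier also keeps a list $L_b$ of distinct probes. Whenever $y_{b,\pi}$ rises by $d$, we toss a fresh coin with success probability $\min\{1,d\}$. If the coin succeeds or $y_{b,\pi}\ge1$, we append $\pi$ to $L_b$, unless it is already there. The initial weight counts as a rise from zero.

Work is done by *jobs*, each of which starts at tier 1. Under WST the jobs are the items. The next step of a job has a *price*, which is known in advance and bounds the expected total cost of the probes it runs.

**Algorithm 2** `Step`$(J)$, for a job $J$ at tier $b$

1. If $L_b$ contains a probe that $J$ has never run, run the earliest such probe $\pi$. The price is $c_\pi$.
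2. Otherwise, if $b<T$, *explore* at price $Y_b$:
   - Select each probe $\pi$ independently with probability $\min\{1,y_{b,\pi}\}$, and run all selected probes.
   - Increase $n_{b,\pi}$ by one for each probe that hit, and update $L_b$.
   - Move $J$ to tier $2b$.
3. Otherwise no step is available, and the price is infinite.

A job explores at most once per tier, and it runs each listed probe at most once as a list step. This limits the cost of an item that repeatedly becomes a source because its earlier arcs came from distant items.

**Algorithm 3** `Trial-WST`$(T)$

1. Initialize the tiers and set $R=[N]$.
2. For each *phase* $t=1,\dots,N$:
   - Set $\mathrm{bill}(i)=0$ for all $i\in R$.
   - While there are at least two sources, choose a source $i$ minimizing $\mathrm{bill}(i)+\mathrm{price}(i)$. Fail if this is infinite. Otherwise add $\mathrm{price}(i)$ to $\mathrm{bill}(i)$ and call `Step`$(i)$.
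   - Fail if there is no source. Otherwise give rank $t$ to the unique source and remove it from $R$.
3. Return the ranking.

The trial also has a *cap*: it fails rather than run a probe that would bring the total probe cost above $10^9\Lambda^6T$.

The best item of $R$ cannot find an item that beats it, so its work is wasted. The choice of source in Algorithm 3 keeps this waste below the work of the other items.

### 4.2. Proposed algorithm under SST condition

`Trial-SST`$(T)$ performs binary insertion sort, with each requested comparison $\{i,j\}$ as a new job. Running $\pi$ for this job performs the tests $(i,j,\pi)$ and $(j,i,\pi)$, and it hits if either is positive. The trial calls `Step` until a hit occurs and orders the pair by the first positive test. All jobs share the tiers. The trial has the same cap, and it also fails if a job has no available step.

## 5. Main theoretical results

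### 5.1. Upper bound of sample complexity under WST condition

**Theorem 5.1.** *Under Assumption 3.1, for every $\delta\in(0,1)$, with probability at least $1-\delta$, `Shared-Rank` with `Trial-WST` returns the true ranking after*
$$O\Big(N\,\Gamma\,\log^7(NM\Gamma)\,\log\frac{\log\Gamma}{\delta}\Big)=\widetilde O(N\Gamma)$$
*queries.*

The proof is in Appendix B.1. To interpret the bound, we evaluate a few plans.

A *block profile* divides the rows into groups $g$ of sizes $n_g\ge2$. Group $g$ has a set $O_g$ of $m_g\ge1$ specialists, and these sets are disjoint. For a row $q$ in group $g$, we have $a_{qu}=\Delta_g^2>0$ if $u\in O_g$, and $a_{qu}=0$ otherwise.

**Proposition 5.2.**

(a) *For every profile, $V(a)\le\Gamma(a)\le2\sum_qH_q$.*

(b) *For every profile and every $w$,*
$$\Gamma(a)\le\sum_qH_q(w)+M\max_qH_q(w).$$

(c) *If $a$ is entrywise at least a block profile, then*
$$\Gamma(a)\le\Big(\sum_g\frac{\sqrt{n_g}}{\Delta_g}\Big)^2+\sum_g\frac{M}{m_g\Delta_g^2}. \tag{3}$$
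*For the block profile itself, the first term equals $V(a)$.*

**Remark 5.3.** By (a), Theorem 5.1 implies the $\widetilde O(N\sum_qH_q)$ bound of Jin et al. (2025) on every instance. By (b), the uniform average in their bound can be replaced by the best weighted average, at an additive cost. On a block profile their sum is $\sum_g n_gM/(m_g\Delta_g^2)$, which pays for finding a specialist once per pair. Bound (3) pays for it once per group.

### 5.2. Upper bound of sample complexity under SST condition

**Theorem 5.4.** *Under Assumption 3.1, `Shared-Rank` with `Trial-SST` returns a wrong ranking with probability at most $\delta$. If Assumption 3.2 also holds, then with probability at least $1-\delta$ it returns the true ranking after*
$$O\Big(\Gamma\,\log^8(NM\Gamma)\,\log\frac{\log(N\Gamma)}{\delta}\Big)=\widetilde O(\Gamma)$$
*queries.*

We can alternate queries between the two versions, each with confidence parameter $\delta/2$, and accept the first answer. The resulting algorithm uses $\widetilde O(N\Gamma)$ queries under WST and $\widetilde O(\Gamma)$ under SST.

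### 5.3. Lower bound of sample complexity

Fix a profile $a$. Let $\mathcal C(a)$ be the class of instances whose profile is entrywise at least $a$ after some permutation of the rows and of the columns. Theorem 5.1 gives $\widetilde O(N\Gamma(a))$ throughout this class. Let $\mathcal C^+(a)$ be the larger class in which the oracles may be permuted separately in each row. The bound $\widetilde O(N\sum_qH_q)$ holds throughout $\mathcal C^+(a)$.

For a class $\mathcal C$, let $T^*(\mathcal C)$ be the least $t$ such that some algorithm returns the true ranking within $t$ queries with probability at least $3/4$ on every instance of $\mathcal C$. The algorithm may know the class.

**Theorem 5.5.** *Let $N\ge18$, and let $a$ be a profile with entries at most $1/16$.*

(a) *Let $a^-$ be $a$ with one row minimizing $\max_ua_{qu}$ deleted. Then*
$$T^*(\mathcal C(a))=\Omega\big(N\,V(a^-)/\log^2N\big).$$

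(b) *If $a$ is a block profile, then*
$$T^*(\mathcal C(a))=\Omega\Big(N\sum_g\frac M{m_g\Delta_g^2}\Big).$$

(c) *For every such profile $a$,*
$$T^*(\mathcal C^+(a))=\Omega\Big(N\Big(\sum_qH_q-\max_qH_q\Big)\Big).$$

*The constants are absolute. The bounds remain valid when the classes are restricted to instances in which all gaps are positive.*

Part (c) limits every guarantee that is a nondecreasing function of $H_2,\dots,H_N$. Apart from the hardest pair, such a guarantee can improve on Jin et al. (2025) only by logarithmic factors. This includes the case $M=1$. Parts (a) and (b) show when our bound is optimal.

**Corollary 5.6.** *Under the hypotheses of Theorem 5.5, $T^*(\mathcal C(a))=\widetilde\Theta(N\Gamma(a))$ in each of the following cases.*

1. *Some $w$ attaining $V(a)$ satisfies $\max_qH_q(w)\le V(a)/\max\{M,4\}$. The rate is then $\widetilde\Theta(NV(a))$.*
2. *The profile is a block profile, with arbitrary group sizes, numbers of specialists and gaps. The rate is then $N$ times the right side of (3), up to logarithmic factors.*

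## 6. Examples

**One accurate oracle.** Suppose one unknown oracle has gap $\Delta$ on every adjacent pair, while the others have gap at most $\Delta/\sqrt M$ on those pairs. Then $H_q\ge M/(2\Delta^2)$, so the earlier bound is of order $N^2M/\Delta^2$. Proposition 5.2(b) gives $\Gamma\le(N+M)/\Delta^2$. For $M=N$, the guarantee improves from $\widetilde O(N^3/\Delta^2)$ to $\widetilde O(N^2/\Delta^2)$. For $\Delta\le1/4$, Corollary 5.6 shows that our rate is nearly optimal over instances having an oracle with all adjacent gaps at least $\Delta$.

**Several specialists.** Suppose the adjacent pairs form $K$ equal groups, scattered arbitrarily through the ranking, and each group has its own specialist of gap $\Delta$. No oracle need be useful on all pairs. The earlier bound can still be $N^2M/\Delta^2$, whereas (3) gives $\widetilde O(NK(N+M)/\Delta^2)$. The algorithm knows neither $K$ nor the groups.

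## 7. Conclusion and future work

Information about oracle accuracy can be shared across pairs under WST alone. Doing so improves the known sample complexity by a factor that can reach $\min\{N,M\}$, up to logarithms, and gives nearly optimal rates on the families of Corollary 5.6.

We do not prove that $N\Gamma$ is optimal for every profile. Once an adjacent pair has been identified, further oracles can be evaluated on it without scanning $N$ opponents. This might lower the discovery cost outside those families.

**Limitations.** We retain the assumption that the oracles agree on the ranking. Our constants and logarithmic factors are larger than those of `RMO-WST`, and we report no experiments. Alternating queries with `RMO-WST` achieves the better of the two guarantees up to a constant factor.

## A. Proof of technical lemmas

Lemmas A.1–A.4 are used to analyze one trial without its cap. Such a trial is finite, since each job has finitely many possible steps. There are at most $\Lambda$ tiers and at most $\Lambda$ distinct probe costs. Also, $e^{-\Lambda}\le(4NMT)^{-4}$.

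We may draw the outcomes of all tests in advance, independently of the algorithm's coins. Call this table *reliable* if every positive test $(j,i,\pi)$ has $j\succ i$, and every test $(j,i,(u,c))$ with $j\succ i$ and $c(\Delta^u_{j,i})^2\ge1$ is positive.

**Lemma A.1.** *The table is reliable with probability at least $0.99$.*

*Proof.* Either kind of violation requires a one-sided deviation of at least $1/(2\sqrt c)$ in a mean of $2c\Lambda$ samples. By Hoeffding's inequality, this has probability at most $e^{-\Lambda}$. There are at most $N^2M(\log T+2)\le2N^2MT$ tests, so a union bound proves the claim. ∎

**Lemma A.2.** *Suppose coins are tossed in sequence. Given the past, coin $k$ succeeds with probability $\min\{1,d_k\}$, where $d_k\ge0$ is determined by the past. With probability at least $1-e^{-\Lambda}$, there is no $k$ such that the first $k$ coins fail and $d_1+\dots+d_k\ge\Lambda$.*

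*Proof.* Since $(1-\min\{1,d\})e^d\le1$, the process
$$\mathbf 1\{\text{the first $k$ coins fail}\}\,e^{d_1+\dots+d_k}$$
is a nonnegative supermartingale starting at 1. Apply the maximal inequality. ∎

The next lemma is the main step. For each row $q$, let
$$K_q=\{\text{probes }(u,c):c\,a_{qu}\ge1\}.$$
Consider an adaptively chosen sequence of calls to `Step` with the following properties.

- **(C1)** Each call has a *target* $S$, determined by the past, from a fixed family of at most $N^2$ sets of probes. A probe run in this call hits exactly when it belongs to $S$.
- **(C2)** The target contains no probe that the job ran in an earlier call.
- **(C3)** Each call is either *idle*, meaning $S=\emptyset$, or *regular*, meaning $S\supseteq K_{q(J)}$ for a fixed row $q(J)$ assigned to the job $J$. A job has no regular call after an idle call.

Idle calls do not change any weight or list.

**Lemma A.3.** *Assume (C1)–(C3). Suppose some plan satisfies $D\le T$ and $\sum_Jh_{q(J)}\le T$, where the sum is over the jobs assigned a row. With probability at least $0.9$, every job with a regular target has an available step, and the regular steps have total price at most $2.5\cdot10^7\Lambda^6T$.*

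*Proof.* By (1), at most $T$ jobs are assigned a row. When discussing one tier $b$, we omit its subscript from weights and counters.

**Step 1: a fractional cover for each tier.** Call row $q$ *easy* at tier $b$ if $h_q\le b$. For an easy row, let $U_q=\{u:a_{qu}\ge1/(2b)\}$. Since $\rho_{qu}\le b\,w_ua_{qu}$, the oracles outside $U_q$ have $\rho_q$-mass at most $1/2$.

For $u\in U_q$, let $c(q,u)$ be the least power of two that is at least $1/a_{qu}$. Then $c(q,u)\le2b\le2T$ and $c(q,u)\le2/a_{qu}$, and $(u,c(q,u))\in K_q$. Define
$$x_{(u,c)}=2\max\{\rho_{qu}:q\text{ easy},\ u\in U_q,\ c(q,u)=c\},$$
where an empty maximum is zero. If $q$ attains the maximum, then
$$c\,x_{(u,c)}\le\frac{4\rho_{qu}}{a_{qu}}\le4bw_u,\qquad c\,x_{(u,c)}^2\le\frac{8\rho_{qu}^2}{a_{qu}}.$$
Summing over oracles and costs gives
$$x(K_q)\ge1\ \text{ for easy }q,\qquad\sum_\pi c_\pi x_\pi\le4\Lambda b,\qquad\sum_\pi c_\pi x_\pi^2\le\frac{8\Lambda T}M. \tag{4}$$

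**Step 2: marks and two invariants.** Consider a regular exploration at tier $b$ with target $S$. The job has run every listed probe, so (C2) gives $S\cap L_b=\emptyset$. In particular, $y_\pi<1$ for all $\pi\in S$. Implement the selection by drawing independent uniform variables $\xi_\pi\in[0,1]$ and selecting $\pi$ if $\xi_\pi<y_\pi$.

For the analysis, give each probe an *exposure* $e_\pi$ at this tier, initially zero. In the exploration above, for each $\pi\in S$ put
$$d_\pi=\min\Big\{\frac{\Lambda^2b}{Mc_\pi},\ 4\Lambda x_\pi-e_\pi\Big\}.$$
*Mark* $\pi$ if $\xi_\pi<d_\pi$. Whether or not it is marked, increase $e_\pi$ by $d_\pi$. Thus $0\le e_\pi\le4\Lambda x_\pi$ always holds.

Let $Q_b$ be the set of probes marked so far at this tier. Since $d_\pi\le y_\pi$, a marked probe is selected and hits. Hence $n_\pi\ge1$ for every $\pi\in Q_b$.

Fix a set $S$ in the family of (C1). Apply Lemma A.2 to the listing coins of the probes in $S$, and separately to their marking coins. A union bound over sets and tiers shows that, with probability at least $0.98$, the following hold for all $S$ and $b$, initially and after every step:
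$$S\cap L_b=\emptyset\ \Longrightarrow\ y(S)<\Lambda,\qquad S\cap Q_b=\emptyset\ \Longrightarrow\ e(S)<\Lambda. \tag{5}$$
Stop the process as soon as (5) fails. All expectations below refer to this stopped process, in which (5) holds at the start of every step.

**Step 3: a step is always available.** Only tier $T$ needs checking. For each $u$ with $a_{qu}\ge1/(2T)$, the set $K_q$ contains a probe of oracle $u$ with cost at most $2/a_{qu}$. By (1), $H_q\le D\le T$. Therefore, at tier $T$,
$$y(K_q)\ge\frac{\Lambda^2T}{2M}\sum_{u:\,a_{qu}\ge1/(2T)}a_{qu}\ge\frac{\Lambda^2T}2\Big(\frac1{H_q}-\frac1{2T}\Big)\ge\frac{\Lambda^2}4\ge\Lambda.$$
By (5), $L_T$ meets every regular target. By (C2), the job has not yet run a probe in this intersection, so it has an available step.

**Step 4: counting explorations.** Let $Z_b$ be the number of regular explorations at tier $b$. We show that
$$\mathbb EZ_b\le81\,T/b. \tag{6}$$
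We split the explorations into three types, according to the state at their start.

*Type 1: the row is not easy.* Each job explores at most once at this tier, and at most $T/b$ jobs have $h_{q(J)}>b$. There are therefore at most $T/b$ explorations of this type.

*Type 2: the row is easy and $S\cap Q_b=\emptyset$.* Let $S'$ consist of the probes $\pi\in S$ with $d_\pi<\Lambda^2b/(Mc_\pi)$. Each of them satisfies $4\Lambda x_\pi<e_\pi+y_\pi$. Both implications in (5) apply to $S$, so $x(S')\le1/2$. By (4), $x(S\setminus S')\ge1/2$.

It follows that the nondecreasing potential $\Phi=\sum_\pi c_\pi x_\pi e_\pi$ grows by at least $\Lambda^2b/(2M)$ in this exploration. On the other hand, (4) gives
$$\Phi\le4\Lambda\sum_\pi c_\pi x_\pi^2\le32\Lambda^2T/M.$$
There are therefore at most $64T/b$ explorations of this type.

*Type 3: the row is easy and $S\cap Q_b\ne\emptyset$.* Before the selection, fix one $\pi\in S\cap Q_b$. Collect a reward $c_\pi/n_\pi$ if it is selected, using the counter's value before the update. Since $y_\pi<1$, formula (2) shows that the conditional expected reward is
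$$y_\pi c_\pi/n_\pi\ge\Lambda^3b^2/T.$$
Each reward for $\pi$ is followed by an increase of $n_\pi$, and $1\le n_\pi\le T$ whenever a reward is collected. The total reward is thus at most
$$(1+\ln T)\sum_{\pi\in Q_b}c_\pi\le\Lambda\sum_{\pi\in Q_b}c_\pi,$$
with $Q_b$ evaluated at the end of the process.

The expected number of times $\pi$ is marked equals its expected final exposure, which is at most $4\Lambda x_\pi$. By (4), the expected total reward is at most $16\Lambda^3b$. Dividing by $\Lambda^3b^2/T$ shows that the expected number of explorations of this type is at most $16T/b$.

Adding the three bounds proves (6).

**Step 5: the total price.** From now on, $Y_b$ denotes its final value and $C_b$ denotes the total cost of the final list $L_b$. By (5), a regular exploration has fewer than $\Lambda$ hits in conditional expectation. Equations (2) and (6) give
$$\mathbb EY_b\le\Lambda^3b+\frac{\Lambda^3b^2}T\cdot\Lambda\cdot\frac{81T}b\le82\Lambda^4b.$$
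The probes listed by successful coins have expected total cost at most $\mathbb EY_b$. Those listed because $y_\pi\ge1$ have total cost at most $Y_b$. Hence $\mathbb E(C_b+Y_b)\le246\Lambda^4b$.

Let $N_b$ be the number of jobs that take a regular step at tier $b$. Then $N_1\le T$, and (C3) gives $N_b\le Z_{b/2}$ for $b\ge2$. Each such job pays at most $C_b+Y_b$ at this tier. The total regular price is therefore at most
$$\sum_bN_b(C_b+Y_b)\le\Big(\sum_bbN_b\Big)\Big(\sum_b\frac{C_b+Y_b}b\Big).$$
The two factors have expectations at most $162\Lambda T$ and $246\Lambda^5$. By Markov's inequality, with probability at least $0.92$ neither exceeds 25 times its bound. Their product is then at most $2.5\cdot10^7\Lambda^6T$. Finally, the process is stopped by a failure of (5) with probability at most $0.02$. ∎

**Lemma A.4.** *Suppose the table is reliable. In each completed phase of `Trial-WST`, the bill of the best item of $R$ is at most the sum of the other bills.*

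*Proof.* Let $z$ be the best item of $R$. It is a source throughout the phase, and its probes never hit. If it takes no step, there is nothing to prove. Otherwise, consider the moment before its last step and let $i$ be another source. The selection rule bounds the final bill of $z$ by $\mathrm{bill}(i)+\mathrm{price}(i)$ at that moment. It suffices to show that an item other than $z$ later pays this value of $\mathrm{price}(i)$ in the same phase.

Only steps of $i$ create arcs into $i$, so $i$ must take another step before the phase ends. Let $b$ be its tier.

If its pending step runs a listed probe, that step stays the same, because $L_b$ grows only at its end. Then $i$ pays the price.

If its pending step is an exploration, the price is the current $Y_b$. Neither $Y_b$ nor $L_b$ changes until an item other than $z$ explores at tier $b$. Such an exploration occurs, since $i$ performs one if no other item does so first. The first of them has exactly the required price. ∎

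The lower bounds use a change of measure to fair coins, as do those of Jin et al. (2025). Our construction hides many items independently of their labels in a known chain, so that their search costs add up.

**Lemma A.5.** *Let $N\ge18$ and $1\le k\le N/3$. Let $(v_f,v'_f)_{f\in[k]}$ be random pairs of vectors in $[0,1/16]^M$. Suppose constants $\alpha_f>0$ satisfy, for all $f$ and $u$,*
$$\mathbb E\big[v_{fu}+v'_{fu}\mid(v_g,v'_g)_{g\ne f}\big]\le\alpha_f.$$
*Put $A=\sum_f1/\alpha_f$. For every algorithm and every $t\le NA/256$, there is an instance with all gaps positive on which the algorithm returns the true ranking within $t$ queries with probability less than $3/4$. For some realization of the vectors, the profile of this instance has $2k$ distinct rows that are entrywise at least $v_1,v_1',\dots,v_k,v_k'$. All entries in its other rows equal $1/16$.*

*Proof.* Take a chain of $N-k$ items in a known order, with gap $1/4$ between any two of them under every oracle. Insert the other $k$ items into distinct, uniformly random slots between consecutive chain items, independently of the vectors. Inserted item $f$ has squared gaps $v_f$ against its upper neighbor and $v'_f$ against its lower neighbor. All remaining gaps are zero.

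Stop the algorithm after $t$ queries. Let $X_f$ count the queries between $f$ and the chain. Since $\sum_fX_f\le t$, some $f$ has $\mathbb EX_f\le t/(\alpha_fA)$. Fix this $f$ and put $s=4t/(\alpha_fA)$. Modify the algorithm to give up rather than let $X_f$ exceed $s$. By Markov's inequality, this lowers its average success probability by at most $1/4$.

Let $\mathbb P$ be the joint law of the instance and the modified algorithm's transcript. Define $\mathbb P_0$ in the same way, except that all queries involving $f$ are answered by fair coins.

Condition on the slots and vectors of the other inserted items. The slot of $f$ is then uniform over $F=N-2k\ge N/3$ possibilities and is independent of $(v_f,v'_f)$. Under $\mathbb P_0$, the transcript is conditionally independent of this slot and these vectors. This has two consequences.

First, the success probability under $\mathbb P_0$ is at most $1/F\le1/6$. Second, a queried chain item is the upper neighbor of $f$ with conditional probability at most $1/F$, and likewise for the lower neighbor. So each query counted by $X_f$ has conditional expected squared gap at most $\alpha_f/F$.

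For $|\Delta|\le1/4$, the Bernoulli divergence satisfies
$$\mathrm{kl}(\tfrac12,\tfrac12+\Delta)=-\tfrac12\ln(1-4\Delta^2)\le\tfrac83\Delta^2.$$
The chain rule now gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\frac83\cdot\frac{s\alpha_f}F\le\frac{32t}{NA}\le\frac18.$$
By Pinsker's inequality, the two laws differ by at most $1/4$ in total variation. The original algorithm therefore succeeds within $t$ queries with average probability at most $1/6+1/4+1/4=2/3$.

Fix an instance on which its success probability is at most $2/3$. Replace every zero gap by a small $\varepsilon>0$, oriented according to the true ranking. This changes the law of $t$ answers by at most $t\varepsilon$ in total variation. Taking $t\varepsilon<1/12$ completes the proof. ∎

## B. Proofs of theorems

### B.1. Proof of Theorem 5.1

**Correctness of a trial.** If the table is reliable, the best item of $R$ is always a source. A unique source is therefore the best item. By Lemma A.1, a trial returns a wrong ranking with probability at most $0.01$, for every $T$.

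**Success when $T>\Gamma$.** Choose a plan with $\sum_qh_q+D\le T$. Condition on a reliable table, and first ignore the cap. In phase $t$, the set $R$ consists of the items of true rank at least $t$. The target of item $i$ is
$$S(i,t)=\{\pi:\text{the test }(j,i,\pi)\text{ is positive for some }j\ne i\text{ with }\sigma(j)\ge t\}.$$
We check the three conditions of Lemma A.3.

- These at most $N^2$ sets are fixed by the table, so (C1) holds.
- Had a source $i$ already run a probe in $S(i,t)$, it would have an arc from an item still in $R$. So (C2) holds.
- Assign row $q$ to the item of rank $q\ge2$. In phases $t<q$, its immediate predecessor is in $R$, so its target contains $K_q$. In the phase where an item is best, its target is empty, and afterwards it is removed. So (C3) holds.

By Lemma A.3, with probability at least $0.9$, every source other than the best item always has an available step, and the regular steps have total price at most $2.5\cdot10^7\Lambda^6T$. On this event all phases finish. By Lemma A.4, the total price is then at most $B=5\cdot10^7\Lambda^6T$.

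It remains to pass from prices to actual costs. Consider the steps whose cumulative price, including their own, is at most $B$. Each price is known before its step and bounds the step's conditional expected cost. These steps therefore have expected total cost at most $B$. With probability at least $0.95$, their cost is at most $20B$, which is the cap.

Thus the capped trial returns the true ranking with probability at least $1-0.01-0.1-0.05>3/4$.

**Amplification.** By Hoeffding's inequality, stage $s$ outputs a wrong ranking with probability at most $e^{-k_s/8}\le\delta/(4s^2)$. These probabilities sum to at most $\delta/2$.

Let $s^*$ be the first stage with $2^{s^*}>\Gamma$, so that $2^{s^*}\le2\Gamma$. This stage lacks a correct majority with probability at most $e^{-k_{s^*}/8}\le\delta/4$. Hence, with probability at least $1-\delta$, the algorithm stops by stage $s^*$ and is correct.

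A probe of cost $c$ uses at most $2c\Lambda N$ queries. By the cap, each trial uses $O(NT\Lambda^7)$ queries. Summing over the stages $s\le s^*$ proves the theorem. ∎

### B.2. Proof of Proposition 5.2

The inequality $V\le\Gamma$ follows from (1).

Given $w$ with all $H_q(w)$ finite, take $\rho_{qu}=w_ua_{qu}H_q(w)$. Then $h_q=H_q(w)$ and
$$\frac{\rho_{qu}^2}{a_{qu}}=\rho_{qu}w_uH_q(w)\le w_u\max_{q'}H_{q'}(w).$$
This proves (b). If $w$ is uniform, bound the maximum in $D$ by a sum instead:
$$D\le\sum_qH_q^2\cdot\frac1M\sum_ua_{qu}=\sum_qH_q.$$
This proves (a).

For (c), monotonicity lets us assume that $a$ is the block profile. Writing $W_g=w(O_g)$, we have $\sum_qH_q(w)=\sum_gn_g/(W_g\Delta_g^2)$. By Cauchy–Schwarz, the minimum is the first term of (3), attained when $W_g$ is proportional to $\sqrt{n_g}/\Delta_g$.

Spread $W_g$ uniformly over $O_g$, and let $\rho_q$ be uniform on $O_g$ for each row in group $g$. Then $h_q=1/(W_g\Delta_g^2)$ and $D=\sum_gM/(m_g\Delta_g^2)$. ∎

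### B.3. Proof of Theorem 5.4

With a reliable table, every completed comparison is correct. A trial therefore returns a wrong ranking with probability at most $0.01$. The amplification argument of Appendix B.1 proves the first claim.

Now assume SST and condition on a reliable table. The jobs are the comparisons of noiseless binary insertion sort, in a fixed order. The target of a job is the set of probes for which either of its tests is positive. This set depends only on the pair, so (C1) holds. Condition (C2) holds because a job ends with the first call that produces a hit.

Suppose the item being inserted has true rank $q$. If its opponent is better, SST shows that their squared gaps are entrywise at least row $q$. If its opponent is worse, they are at least row $q+1$. Assign the corresponding row to the job. Every call is then regular, so (C3) holds.

Each insertion makes at most $\lceil\log N\rceil$ comparisons, so each row is assigned at most $2\lceil\log N\rceil$ times. Lemma A.3 therefore applies once $T>2\lceil\log N\rceil\Gamma$. The passage from prices to costs and the amplification are as in Appendix B.1.

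A probe of cost $c$ now uses at most $4c\Lambda$ queries, so a trial uses $O(T\Lambda^7)$ queries. Summing over the stages up to $T=O(\Gamma\log N)$ proves the bound. ∎

### B.4. Proof of Theorem 5.5

In each part we apply Lemma A.5 to $2k$ distinct rows of $a$, permuted as the class allows. The other rows of the resulting instance have all entries equal to $1/16$, so they dominate the unused rows of $a$. The instance therefore belongs to the required class.

**(a)** For a nonempty set $I$ of rows, put
$$B(I)=\max_u\sum_{q\in I}a_{qu},\qquad U(I)=\frac{|I|^2}{B(I)}.$$
Suppose first that $r=|I|\ge2$. Let $k=\max\{1,\lfloor r/4\rfloor\}\ge r/8$, and draw the $2k$ vectors uniformly without replacement from the rows in $I$.

Given the rows used by the other inserted items, each row of $f$ is uniform over $r-2(k-1)\ge r/2$ rows. We may therefore take $\alpha_f=4B(I)/r$. Then $A\ge U(I)/32$, and Lemma A.5 gives
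$$T^*(\mathcal C(a))=\Omega(N\,U(I)). \tag{7}$$

Let $q_0$ be the deleted row. For $q\ne q_0$, its choice gives $B(\{q,q_0\})\le2B(\{q\})$, so $U(\{q,q_0\})\ge U(\{q\})$. Thus (7) holds for every nonempty set of rows of $a^-$, including singletons.

Let $w$ attain $V^-=V(a^-)$. In the rest of this part, sums range over the rows of $a^-$. The derivative of $\sum_qH_q(w)$ toward the point mass on any oracle $u$ is nonnegative, which gives
$$\sum_qa_{qu}H_q(w)^2\le\sum_qH_q(w)=V^-.$$
Let $z_1\ge z_2\ge\cdots$ be the values $H_q(w)$ in sorted order, and let $I_r$ contain the rows giving the first $r$ values. The last inequality yields $B(I_r)\le V^-/z_r^2$. Hence $U(I_r)\ge(rz_r)^2/V^-$.

Since $V^-=\sum_rz_r\le(1+\ln N)\max_rrz_r$, some $r$ has $U(I_r)\ge V^-/(1+\ln N)^2$. Apply (7) to this set.

**(b)** Put $G_g=M/(m_g\Delta_g^2)$. Order the groups arbitrarily and split them into three collections: the longest prefix with at most $M/2$ specialists in total, the next group if there is one, and the rest. Each collection either is a single group or has at most $M/2$ specialists.

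Choose the collection with the largest sum of $G_g$. Keep the half of its groups with the largest $G_g$, rounding up. There are at most $(N-1)/2$ groups in all, so we keep $k\le(N+1)/4\le N/3$ groups. They carry at least one sixth of $\sum_gG_g$.

Apply one uniformly random permutation to the oracles, and give each inserted item two rows from its own kept group. Given the specialist sets of the other kept groups, the specialists of $f$ form a uniform $m_f$-subset of at least $M/2$ oracles. We may therefore take $\alpha_f=4m_f\Delta_f^2/M=4/G_f$. Lemma A.5 applies with $A\ge\frac1{24}\sum_gG_g$.

**(c)** Sort the rows so that $H_{(1)}\ge\dots\ge H_{(N-1)}$. Let $k_0=\lfloor(N-1)/2\rfloor$ and $k=\lceil k_0/2\rceil\le N/3$. Give item $f$ the rows in positions $2f-1$ and $2f$, and permute the entries of each row independently and uniformly. Then we may take
$$\alpha_f=\frac2{H_{(2f)}}\ge\frac1{H_{(2f-1)}}+\frac1{H_{(2f)}}.$$
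Because the values are sorted,
$$A=\frac12\sum_{f\le k}H_{(2f)}\ge\frac14\sum_{f\le k_0}H_{(2f)}\ge\frac18\sum_{r\ge2}H_{(r)}.$$
Lemma A.5 completes the proof. ∎

### B.5. Proof of Corollary 5.6

Theorem 5.1 with $\delta=1/4$ gives the upper bounds. For the lower bounds, let $q_0$ be the row deleted in $a^-$.

In case 1, Proposition 5.2 gives $V(a)\le\Gamma(a)\le2V(a)$. Mix an optimal weighting for $a^-$ equally with the point mass on the best oracle for row $q_0$. With $w$ as in the hypothesis, this gives
$$V(a)\le2V(a^-)+\frac2{\max_ua_{q_0u}}\le2V(a^-)+2H_{q_0}(w)\le2V(a^-)+\frac{V(a)}2.$$
Thus $V(a^-)\ge V(a)/4$, and Theorem 5.5(a) gives $T^*(\mathcal C(a))=\Omega(N\Gamma(a)/\log^2N)$.

In case 2, the deleted row has an identical copy in $a^-$, so $V(a)\le2V(a^-)$. Parts (a) and (b) of Theorem 5.5 show that $T^*(\mathcal C(a))$ is at least a constant times $N/\log^2N$ times each term on the right side of (3). Their sum is at least $\Gamma(a)$ by Proposition 5.2(c), which matches the upper bound. ∎
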